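# One-pass Estimation for Quantum Detector Tomography: Error Analysis and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage estimation (TSE) method of Wang *et al.* reconstructs an $n$-outcome quantum detector in dimension $d$ from $N$ probe copies, with a mean squared error bound $O(d^5n^2/N)$. We give a non-iterative estimator with the same probe states and the same computational complexity. If the detector elements have ranks $r_i$ and traces $t_i$, and $\delta=d^2/N$, its error is at most a universal constant times $\sum_i\min\{t_i,\ t_i^2,\ \delta^{1/2}t_i^{3/2},\ \delta r_it_i\}$. The estimator is not told the ranks or the traces. In particular, the error is $O(\min\{d,rd^3/N\})$ when all ranks are at most $r$, with no dependence on $n$ and no logarithmic factor. We prove matching lower bounds for every rank bound, and for every profile of ranks and traces of $n-1$ elements. They hold for all adaptive protocols without quantum memory. We also show that the worst-case error of the original TSE method has order $nd^4/N$ for large $N$.

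## I. Introduction

A quantum experiment can be interpreted only as accurately as its detectors are known. Quantum detector tomography determines the positive operator valued measure (POVM) of a device from its response to known probe states. Its two main costs are the number of probe copies and the time needed to turn the data into a physical estimate.

Early reconstructions used maximum likelihood [2] or convex optimization [3]. Wang *et al.* [1] introduced TSE, which consists of linear regression followed by an explicit correction. For $M$ types of probe states it takes $O(nd^2M)$ operations, and the main theorem of [1] states that optimal probes give
$$\mathrm E\sum_i\|\hat P_i-P_i\|^2=O(d^5n^2/N).$$
Ref. [4] characterized the optimal probes. Ref. [5] combined such corrections with alternating projections and evaluated them numerically.

The closest later work is that of Zambrano, Ramos-Calderer and Kueng [6]. They project the least squares estimate onto the POVMs by convex optimization. They obtain sample complexities for the operational and average-case distances that are optimal among non-adaptive protocols. In the present loss, least squares followed by an exact Frobenius projection has error $O(d^4/N)$, and we regard this as the benchmark. These bounds do not improve for low-rank detectors, although such detectors can be identified from fewer types of probes [7]. Rank-dependent bounds are available for states [8] and channels [9]. In particular, Chen and Oufkir [10] determined the diamond-norm complexity of low-rank channels without quantum memory, up to a logarithm, using ancillas. Protocols with quantum memory are studied in [11]. The channel bounds involve the total Kraus rank, rather than the ranks and traces of individual detector elements.

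In this paper, we determine the optimal error as a function of those ranks and traces, and attain it at the computational cost of TSE. Put
$$\delta=\frac{d^2}{N},\qquad \phi(r,t)=\min\{t,\ t^2,\ \delta^{1/2}t^{3/2},\ \delta rt\}.\tag{1}$$
Our estimator has error $O(\sum_i\phi(\operatorname{rank}P_i,\operatorname{Tr}P_i))$ for every detector and every $N$. For example, for a measurement in an unknown orthonormal basis, the bound of [1] is $d^7/N$ and the benchmark is $d^4/N$. Our bound is $d^3/N$, and it is optimal.

The main new step in the algorithm is to carry the negative part of each element into the next one, in random order. One such pass replaces the exact projection onto the POVMs at the price of a constant factor.

Several ingredients come from earlier work. The spectral truncation is that of [12], and we analyze it as in projected least squares [8]. The carry is a matrix analogue of Lindley's queueing recursion [13]. The Appendix uses the barrier method [14], [15] in the variational form of [16]. The lower bounds combine the van Trees inequality [17] with a bound on the trace of the Fisher information, an approach that goes back to [18].

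Section II sets up the problem, and Section III describes the estimator. Section IV proves the error bound, and Section V proves its optimality. Section VI determines the error of the original TSE method. Section VII concludes.

*Notation:* $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the Frobenius, operator and trace norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$. For tuples of matrices, inner products and squared Frobenius norms are summed over the components. A Hermitian matrix is written $A=A_+-A_-$ with $A_\pm\ge0$ and $A_+A_-=0$. We put $q_A(\psi)=\psi^\dagger A\psi$, and $\mu(f)$ denotes $\int f\,d\mu$. The symbols $C,c$ denote positive universal constants that may change from line to line. Throughout, $d,n\ge2$.

## II. Preliminaries and Problem Formulation

### A. Detectors and probe states

A detector is a tuple $P=(P_1,\dots,P_n)$ of $d\times d$ matrices with $P_i\ge0$ and $\sum_iP_i=I$. On the probe $\rho$ it returns $i$ with probability $\operatorname{Tr}(P_i\rho)$. We write $r_i=\operatorname{rank}P_i$ and $t_i=\operatorname{Tr}P_i$, so that $\sum_it_i=d$.

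In the *fixed design* of [1], each of $M$ states is used $N/M$ times. The rows of the $M\times d^2$ matrix $X_0$ are their coordinates in an orthonormal Hermitian basis whose first element is $I/\sqrt d$. We assume that $X_0^TX_0$ is invertible.

The optimality assumption of [1] was made precise in [4, Theorem 1]. The probes are optimal when they are pure and
$$X_0^TX_0=M\operatorname{diag}\Big(\frac1d,\frac1{d(d+1)},\dots,\frac1{d(d+1)}\Big).$$
Equivalently, their uniform distribution $\mu$ is a *2-design*:
$$\mu(q_Aq_B)=\frac{\operatorname{Tr}A\operatorname{Tr}B+\operatorname{Tr}(AB)}{d(d+1)}\quad\text{for all Hermitian }A,B.\tag{2}$$
Symmetric informationally complete sets, complete sets of mutually unbiased bases and the Haar measure all satisfy (2).

### B. Problem formulation

**Problem 1.** From $N$ uses of an unknown detector $P$, construct a detector $\hat P$ with small mean squared error $\mathrm E\|\hat P-P\|^2=\mathrm E\sum_i\|\hat P_i-P_i\|^2$.

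The expectation includes any randomness used by the estimator. Since $P_n$ is determined by the other elements, we also consider the *reduced error* $\mathrm E\sum_{i<n}\|\hat P_i-P_i\|^2$. It is natural when outcome $n$ represents a loss event and has no useful structure.

## III. Estimation Algorithm

### A. Stage-1 approximation

For a fixed design, let $\hat E_i$ be the least squares estimate of $P_i$. Its coordinates are $(X_0^TX_0)^{-1}X_0^T\hat Y_i$, where $\hat Y_i$ lists the frequencies of outcome $i$. We have $\sum_i\hat Y_i=(1,\dots,1)^T$, which is $X_0$ applied to the coordinates of $I$. Hence $\sum_i\hat E_i=I$, and $\hat E$ is the stage-1 estimate of [1].

For a 2-design, (2) gives the explicit form
$$\hat E_i=\frac1N\sum_{k=1}^N\mathbf 1\{y_k=i\}\,\nu(\psi_k),\qquad \nu(\psi)=d(d+1)\psi\psi^\dagger-dI,\tag{3}$$
where $\psi_k$ and $y_k$ are the $k$-th probe and outcome. We also use (3) when the probes are drawn at random from a 2-design. If outcome $i$ occurs $N_i$ times, then $\hat t_i:=\operatorname{Tr}\hat E_i=dN_i/N$.

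### B. Spectral truncation

Let $F_i^\circ$ be the Frobenius projection of $\hat E_i$ onto $\{F\ge0:\operatorname{Tr}F=\hat t_i\}$. It equals $(\hat E_i-\theta I)_+$, with $\theta$ chosen to give the required trace [12].

If $N_i\le1$, put $\hat F_i=0$. Otherwise, obtain $\hat F_i$ from $F_i^\circ$ by lowering to $1$ every eigenvalue above $1$. Then restore completeness by setting
$$K_i=\hat F_i+\frac1n\Big(I-\sum_l\hat F_l\Big).\tag{4}$$

### C. Stage-2 approximation with carry

The input to this stage is any Hermitian tuple $K$ with $\sum_iK_i=I$. Draw a uniformly random permutation $\omega$ of $\{1,\dots,n\}$. Starting from $G_0=0$, compute for $j=1,\dots,n$
$$Q_{\omega(j)}=(K_{\omega(j)}-G_{j-1})_+,\qquad G_j=(K_{\omega(j)}-G_{j-1})_-.\tag{5}$$
Summing $Q_{\omega(j)}=K_{\omega(j)}+G_j-G_{j-1}$ gives $\sum_iQ_i=I+G_n$. Therefore
$$\hat P_i=(I+G_n)^{-1/2}\,Q_i\,(I+G_n)^{-1/2}\tag{6}$$
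is a detector. The normalization (6) is the one that results from the unitary optimization in [1].

### D. General procedure and computational complexity

**Step 1.** Compute $\hat E$.

**Step 2.** Compute $\hat F$ and $K$.

**Step 3.** Run the recursion (5).

**Step 4.** Normalize by (6).

For a fixed design, Step 1 takes $O(nd^2M)$ operations. The other steps use $2n+1$ spectral decompositions and $O(nd^3)$ operations. Since $M\ge d^2$, the total is $O(nd^2M)$, as for TSE. There is no tuning parameter.

For the reduced error we use the following *reduced version*. In place of (4), take the list consisting of $\hat F_1,\dots,\hat F_{n-1}$ and $n$ copies of $\frac1n(I-\sum_{i<n}\hat F_i)$. Apply Steps 3 and 4 to these $2n-1$ matrices, and add the last $n$ outputs to form $\hat P_n$. The complexity has the same order.

## IV. Error Analysis

**Assumption 1.** The probes are independent pure states with laws $\mu_1,\dots,\mu_N$, and $\mu=\frac1N\sum_k\mu_k$ is a 2-design.

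This includes every optimal fixed design. It also includes independent sampling from a 2-design, which is possible for all $d$ and $N$.

**Theorem 1.** *Let $P$ be any detector.*

*(a) Under Assumption 1, the estimator of Section III satisfies*
$$\mathrm E\sum_{i=1}^n\|\hat P_i-P_i\|^2\le C\sum_{i=1}^n\phi(r_i,t_i)\le C\min\Big\{d,\ \frac{d^3\max_ir_i}{N}\Big\}.$$

*(b) Under Assumption 1, its reduced version satisfies*
$$\mathrm E\sum_{i<n}\|\hat P_i-P_i\|^2\le C\sum_{i<n}\phi(r_i,t_i).$$

*(c) For an arbitrary fixed design, skipping Step 2 and taking $K=\hat E$ gives*
$$\mathrm E\sum_{i=1}^n\|\hat P_i-P_i\|^2\le\frac{18M}{N}\operatorname{Tr}[(X_0^TX_0)^{-1}].$$

*Proof.* We follow the error through the four steps.

### A. Error in stage-1 approximation

We need the following estimate, which is proved in the Appendix. A matrix Bernstein argument, as in [8], would lose a factor $\log d$.

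**Lemma 1.** *Let $\mu$ be a 2-design, and let $L\ge0$ satisfy $\mu(L)=1$ and $\mu(L^2)\le2$. Let $x_1,\dots,x_m$ be independent with law $L\mu$, and let $\varepsilon_k$ be independent uniform signs. Then*
$$\mathrm E\Big\|\sum_{k\le m}\varepsilon_kx_kx_k^\dagger\Big\|_{\rm op}^2\le C(1+m/d).$$

Fix $i$ and write $t=t_i$. We may assume $t>0$, since otherwise $\hat F_i=P_i=0$. Put $L=d\,q_{P_i}/t$, which satisfies the hypotheses of Lemma 1 by (2). Put also $\bar m=\mathrm EN_i=Nt/d$.

The matrices $X_k=\mathbf 1\{y_k=i\}\nu(\psi_k)$ are independent, and (2) shows that $\mathrm E\hat E_i=P_i$. Symmetrization gives
$$\mathrm E\|\hat E_i-P_i\|_{\rm op}^2\le4N^{-2}\,\mathrm E\Big\|\sum_k\varepsilon_kX_k\Big\|_{\rm op}^2.$$
Let $X_{k1},X_{k2},\dots$ be independent copies of $\varepsilon_kX_k$, and let $\ell_k$ be independent Poisson variables of mean one. The sum $Y=\sum_k\sum_{l\le\ell_k}X_{kl}$ satisfies
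$$\mathrm E[Y\mid (X_{k1})_k]=(1-e^{-1})\sum_kX_{k1}.$$
By Jensen's inequality, it suffices to bound $\mathrm E\|Y\|_{\rm op}^2$.

By superposition of Poisson processes, $Y$ has the law of $\sum_{l\le m}\varepsilon_l\nu(x_l)$, where $m$ is Poisson with mean $\bar m$ and the $x_l$ are independent with law $L\mu$. Conditioning on $m$ and applying Lemma 1 gives
$$\mathrm E\|Y\|_{\rm op}^2\le Cd^4(1+\bar m/d)+Cd^2\bar m.$$
Therefore
$$\mathrm E\|\hat E_i-P_i\|_{\rm op}^2\le C\delta(\delta+t).\tag{7}$$

### B. Error in $\|\hat F_i-P_i\|$

We prove that
$$\mathrm E\|\hat F_i-P_i\|^2\le C\phi(r_i,t_i).\tag{8}$$
Write $\hat t=\hat t_i$. Since $N_i$ is a sum of independent Bernoulli variables,
$$\mathrm E\hat t=t,\qquad \mathrm E(\hat t-t)^2\le dt/N\le\delta t,\qquad \mathrm E[N_i(N_i-1)]\le\bar m^2.$$

Both $\hat F_i$ and $P_i$ lie between $0$ and $I$, and $\operatorname{Tr}\hat F_i\le\hat t$. Hence
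$$\|\hat F_i-P_i\|^2\le\|\hat F_i\|^2+\|P_i\|^2\le\hat t+t.$$
We also have $\|P_i\|\le t$ and
$$\|\hat F_i\|^2\le\hat t^{\,2}\mathbf 1\{N_i\ge2\}\le2(d/N)^2N_i(N_i-1).$$
Thus $\mathrm E\|\hat F_i-P_i\|^2\le\min\{2t,3t^2\}$. This proves (8) when $t\le\delta$, because then $\phi(r_i,t)=\min\{t,t^2\}$.

Now suppose $t>\delta$, so that $\bar m>2$. Put
$$P'=(\hat t/t)P_i,\qquad \Delta=F_i^\circ-P',\qquad z=\|\hat E_i-P'\|_{\rm op}.$$
We have $\|P'-P_i\|\le|\hat t-t|$, so (7) gives $\mathrm Ez^2\le C\delta t$.

The matrix $P'$ belongs to the convex set onto which $\hat E_i$ is projected, and $\operatorname{Tr}\Delta=0$. Consequently,
$$\|\Delta\|^2\le\langle\hat E_i-P',\Delta\rangle\le z\|\Delta\|_1=2z\operatorname{Tr}\Delta_-.$$
Since $\Delta\ge-P'$, we have $\operatorname{Tr}\Delta_-\le\hat t$, and $\Delta$ has at most $r_i$ negative eigenvalues. The latter fact gives $\operatorname{Tr}\Delta_-\le\sqrt{r_i}\|\Delta\|$. Hence $\|\Delta\|^2\le\min\{2z\hat t,\,4r_iz^2\}$. Using $\mathrm E\hat t^{\,2}\le2t^2$ and the Cauchy–Schwarz inequality, we obtain
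$$\mathrm E\|\Delta\|^2\le C\min\{\delta^{1/2}t^{3/2},\ \delta r_it\}.$$

If $N_i\ge2$, then $\hat F_i$ is the projection of $F_i^\circ$ onto $\{0\le F\le I\}$, a convex set containing $P_i$. So $\|\hat F_i-P_i\|\le\|\Delta\|+|\hat t-t|$. If $N_i\le1$, then $\hat t\le t/2$, and $\|\hat F_i-P_i\|\le t\le2|\hat t-t|$. Finally, $\delta t\le\min\{\delta^{1/2}t^{3/2},\delta r_it\}$. This proves (8).

### C. Error in normalization

**Lemma 2.** *Suppose that $Q_i\ge0$ and $\sum_iQ_i=I+G$ with $G\ge0$. Then $\hat P_i=(I+G)^{-1/2}Q_i(I+G)^{-1/2}$ satisfies $\|\hat P-Q\|\le\|G\|$.*

*Proof.* Work in an eigenbasis of $G$, with eigenvalues $g_a$. Then
$$(Q_i-\hat P_i)_{ab}=\Big(\sqrt{(1+g_a)(1+g_b)}-1\Big)(\hat P_i)_{ab}.$$
The factor in parentheses lies in $[0,(g_a+g_b)/2]$. Since $\sum_i\hat P_i^2\le\sum_i\hat P_i=I$,
$$\|Q-\hat P\|^2\le\sum_{i,a,b}\frac{g_a^2+g_b^2}{2}\,|(\hat P_i)_{ab}|^2=\sum_ag_a^2\Big(\sum_i\hat P_i^2\Big)_{aa}\le\|G\|^2.\qquad\square$$

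### D. Error in the carry recursion

For Hermitian $A$ and $B\ge0$, we have
$$\|A-B\|^2=\|A_+-B\|^2+\|A_-\|^2+2\langle B,A_-\rangle\ge\|A_+-B\|^2+\|A_-\|^2.\tag{9}$$

**Lemma 3.** *For every Hermitian tuple $K$ with $\sum_iK_i=I$ and every detector $P$, the output of (5)–(6) satisfies $\mathrm E_\omega\|\hat P-P\|^2\le18\|K-P\|^2$.*

*Proof.* Put $Z_i=K_i-P_i$ and $s=\|Z\|$. Note that $\sum_iZ_i=0$. Define
$$h_j^2=\mathrm E\Big[\|G_j\|^2+\sum_{l\le j}\|Q_{\omega(l)}-P_{\omega(l)}\|^2\Big].$$
Apply (9) with $A=K_{\omega(j)}-G_{j-1}$ and $B=P_{\omega(j)}$. Then $A-B=Z_{\omega(j)}-G_{j-1}$, and we obtain
$$h_j^2\le h_{j-1}^2+\frac{s^2}{n}-2\,\mathrm E\langle Z_{\omega(j)},G_{j-1}\rangle.$$

The matrix $G_{j-1}$ is determined by $\omega(1),\dots,\omega(j-1)$. Given these indices, the mean of $Z_{\omega(j)}$ is the average $\bar Z_j$ of the $u=n-j+1$ unused matrices. The variance formula for sampling without replacement gives
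$$\mathrm E\|\bar Z_j\|^2=\frac{s^2}{n}\cdot\frac{n-u}{u(n-1)}\le a_j^2,\qquad a_j:=\frac{s}{\sqrt{n(n-j+1)}}.$$
By the Cauchy–Schwarz inequality, $h_j^2\le(h_{j-1}+a_j)^2+s^2/n$. Induction yields
$$h_j\le s\sqrt{j/n}+\sum_{l\le j}a_l.$$
Since $\sum_{l\le n}a_l\le2s$, we have $h_n\le3s$. Lemma 2 gives $\|\hat P-P\|\le\|Q-P\|+\|G_n\|$. Hence $\mathrm E\|\hat P-P\|^2\le2h_n^2\le18s^2$. $\square$

### E. Error in $\sum_i\|\hat P_i-P_i\|^2$

The map (4) is the orthogonal projection onto an affine space containing $P$, so $\|K-P\|\le\|\hat F-P\|$. Lemma 3 and (8) give the first inequality in (a). The second follows from $\sum_it_i=d$.

For (b), compare the extended list with the detector $(P_1,\dots,P_{n-1},P_n/n,\dots,P_n/n)$. Their squared distance is
$$\sum_{i<n}\|\hat F_i-P_i\|^2+\frac1n\Big\|\sum_{i<n}(\hat F_i-P_i)\Big\|^2\le2\sum_{i<n}\|\hat F_i-P_i\|^2.$$
Lemma 3 and (8) apply again.

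For (c), let $c_j$ be the columns of $(X_0^TX_0)^{-1}X_0^T$, and let $p_{ij}$ be the probability of outcome $i$ on probe $j$. Data from different probes are independent, so
$$\mathrm E\|\hat E-P\|^2=\frac MN\sum_j\|c_j\|^2\sum_ip_{ij}(1-p_{ij})\le\frac MN\operatorname{Tr}[(X_0^TX_0)^{-1}].\tag{10}$$
Lemma 3 completes the proof of Theorem 1. $\blacksquare$

**Remark 1.** For non-optimal probes, [1] has an asymptotic bound with the factor $(dn+2\sqrt d\,n+1)(n-1)/4$ where part (c) has $18$. For optimal probes, the right-hand side of (c) is $18(d^4+d^3-d^2)/N$. We have not optimized the constant in (a) and (b).

## V. Optimality of the Error Bound

A *memoryless protocol* uses the detector $N$ times. In each use it prepares any joint state of the probe and an ancilla. After seeing the outcome $i$, it measures the ancilla with finitely many outcomes $z$. All choices may depend on earlier data and on private randomness, but no quantum system is kept between uses. Given the past, we therefore have
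$$\Pr(i,z)=\operatorname{Tr}(P_i\sigma_{iz}),\qquad\sigma_{iz}\ge0,\qquad\sum_z\operatorname{Tr}\sigma_{iz}=1\ \text{ for each }i.\tag{11}$$

**Theorem 2.** *Fix any $N\ge1$ and any memoryless protocol.*

*(a) Let $1\le r\le d$ be an integer with $nr\ge d$. There is a detector with all ranks at most $r$ for which*
$$\mathrm E\sum_{i=1}^n\|\hat P_i-P_i\|^2\ge\frac1{21}\min\Big\{d,\frac{rd^3}{N}\Big\}.$$

*(b) For $i<n$, let $1\le r_i\le d$ be integers and let $0<t_i\le r_i$, with $\sum_{i<n}t_i\le d$. There is a detector with $\operatorname{rank}P_i\le r_i$ and $\operatorname{Tr}P_i\le t_i$ for all $i<n$, for which*
$$\mathrm E\sum_{i<n}\|\hat P_i-P_i\|^2\ge c\sum_{i<n}\phi(r_i,t_i).$$

The condition $nr\ge d$ is necessary for the class in (a) to be nonempty. Since $\phi$ is nondecreasing in both arguments, Theorems 1 and 2 determine both minimax errors up to universal constants.

*Proof.* We bound the error averaged over a prior, so we may fix the private randomness. The data $y$ then take finitely many values. Their probability $p(y)$ is a smooth nonnegative function of the parameters, and its derivative vanishes at its zeros. The score, namely the derivative of $\log p(y)$, is a sum of martingale differences, one for each use. Hence the Fisher information is the sum of the expected conditional Fisher informations of the uses.

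### A. Detectors of bounded rank

Put $r'=\min\{r,\lceil d/2\rceil\}$ and $k=\lceil d/r'\rceil$. Then $k\le n$ and $k\le2d/r$. Choose projectors $\Pi_1,\dots,\Pi_k$ of rank at most $r'$ that sum to $I$. Let $P_i=U\Pi_iU^\dagger$ with $U$ Haar distributed, and let the other elements be zero. The traceless parts $\bar P_i$ satisfy
$$v:=\|\bar P\|^2=d-\frac1d\sum_i(\operatorname{Tr}\Pi_i)^2\ge d-r'\ge d/3.$$

Let $\{\Omega_a\}$ be an orthonormal Hermitian basis, and let $D_a$ be the derivative at $s=0$ along $U\mapsto e^{\mathrm is\Omega_a}U$. Then $D_aP_i=\mathrm i[\Omega_a,P_i]$. The identity $\sum_a\Omega_aA\Omega_a=\operatorname{Tr}(A)I$ gives
$$\sum_aD_a^2P=-2d\bar P,\qquad\sum_a\|D_aP\|^2=2dv.$$

Put $S=\sum_a(D_a\log p(y))\,\Omega_a$. By invariance of the Haar measure, $D_a[\langle\hat P(y)-P,D_aP\rangle\,p(y)]$ has integral zero. Summing over $a$ and $y$ yields
$$2dv=\mathrm E\sum_i\big\langle\hat P_i-P_i,\ \mathrm i[S,P_i]-2d\bar P_i\big\rangle.\tag{12}$$
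The matrices $\mathrm i[S,P_i]$ and $\bar P_i$ are orthogonal. Since the $P_i$ are projectors, $\sum_i\|[S,P_i]\|^2\le2\|S\|^2$.

For $\sigma\ge0$ we have
$$\sum_a\big(D_a\operatorname{Tr}(P_i\sigma)\big)^2=\|[P_i,\sigma]\|^2\le2\operatorname{Tr}(P_i\sigma^2)\le2\operatorname{Tr}\sigma\,\operatorname{Tr}(P_i\sigma).$$
By (11), each use contributes at most $2k$ to the trace of the Fisher information. Thus $\mathrm E\|S\|^2\le2kN$. The Cauchy–Schwarz inequality in (12) now gives
$$\mathrm E\|\hat P-P\|^2\ge\frac{(2dv)^2}{4d^2v+4kN}\ge\Big(\frac3d+\frac{18N}{rd^3}\Big)^{-1}.$$
This proves (a).

### B. Prescribed ranks and traces

*The family of detectors.* All indices $i$ below satisfy $i<n$. Put $d_1=\lceil d/2\rceil$, $d_2=\lfloor d/2\rfloor$ and $c_0=1/600$. Define
$$\kappa_i=\min\big\{r_i,\max\{1,t_i,\sqrt{t_i/\delta}\}\big\},\qquad k_i=\lceil\kappa_i/2\rceil,\qquad\lambda_i=c_0t_i/k_i.$$
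Then $\kappa_i/2\le k_i\le\kappa_i$, $k_i\le d_1$, $\lambda_i\le2c_0$ and $\sum_ik_i\lambda_i\le c_0d$. The definition of $\kappa_i$ also gives
$$\min\{\delta k_it_i,\ t_i^2/k_i\}\ge\tfrac12\phi(r_i,t_i).\tag{13}$$

Choose $d_1\times k_i$ matrices $V_i$, each having distinct standard basis vectors as columns, such that $\sum_i\lambda_iV_iV_i^T\le4c_0I$. To do so, add each weight $\lambda_i$ in turn to the $k_i$ least loaded coordinates. The loads then always differ by at most $2c_0$, and their final average is at most $2c_0$.

For real $d_2\times k_i$ matrices $B_i$ with entries in $[-d^{-1/2},d^{-1/2}]$, set
$$T_i=\begin{pmatrix}V_i\\B_i\end{pmatrix},\qquad P_i=\lambda_iT_iT_i^T,\qquad P_n=I-\sum_{i<n}P_i.$$
We have $\operatorname{rank}P_i\le k_i\le r_i$ and $\operatorname{Tr}P_i\le2\lambda_ik_i\le t_i$. Let $\beta$ be the operator norm of the block row $(\sqrt{\lambda_i}B_i)_{i<n}$. Then $\|\sum_{i<n}P_i\|_{\rm op}\le4c_0+\beta^2$. Whenever $\beta\le1/2$, we thus have a detector with $P_n\ge I/2\ge P_i$.

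*The prior.* Let $f$ be the product of $d^{1/4}\cos(\pi\sqrt d\,b/2)$ over all entries $b$ of the $B_i$. Under the probability density $f^2$, the entries are independent, symmetric and bounded by $d^{-1/2}$.

For a real standard Gaussian matrix $\Gamma$ with $d_2$ rows and a fixed matrix $\Lambda$, Gordon's inequality [19, Proposition 10.1] states that $\mathrm E\|\Gamma\Lambda\|_{\rm op}\le\sqrt{d_2}\|\Lambda\|_{\rm op}+\|\Lambda\|$. The contraction principle and the comparison of signs with Gaussians [20, Section 4.2] therefore give
$$\mathrm E_{f^2}\,\beta\le\sqrt{\frac{\pi}{2d}}\Big(\sqrt{2c_0d_2}+\sqrt{c_0d}\Big)\le\frac18.$$
Put $\zeta=\min\{1,(2-4\beta)_+\}$. By Markov's inequality, $\int\zeta^2f^2\ge1/2$. We take the prior with density proportional to $(\zeta f)^2$, which is supported on $\beta\le1/2$.

The block $B_i$ has $m_i=d_2k_i$ entries. The function $\zeta$ is $4\sqrt{\lambda_i}$-Lipschitz in $B_i$. The trace of the prior Fisher information in this block is therefore at most
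$$8\int\|\nabla_{B_i}(\zeta f)\|^2\le16\Big(\frac{\pi^2}{4}dm_i+16\lambda_i\Big)\le41dm_i.$$

*The information in the data.* For $\sigma\ge0$,
$$\|\nabla_{B_i}\operatorname{Tr}(P_i\sigma)\|^2\le4\lambda_i^2\|\sigma T_i\|^2\le4\lambda_i\operatorname{Tr}\sigma\,\operatorname{Tr}(P_i\sigma).$$
Only outcomes $i$ and $n$ depend on $B_i$, and $\operatorname{Tr}(P_n\sigma)\ge\operatorname{Tr}(P_i\sigma)$. By (11), each use contributes at most $8\lambda_i$ to the trace of the Fisher information in $B_i$.

*Conclusion.* Let $\Xi_i$ be the gradient in $B_i$ of the logarithm of the joint density of parameters and data. The prior and data scores are orthogonal, so $\mathrm E\|\Xi_i\|^2\le8N\lambda_i+41dm_i$. For any estimator $\hat B_i$, integration by parts gives $\mathrm E\langle\hat B_i-B_i,\Xi_i\rangle=m_i$. This yields the van Trees bound
$$\mathrm E\|\hat B_i-B_i\|^2\ge\frac{m_i^2}{8N\lambda_i+41dm_i}.$$
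The lower left block of $P_i$ is $(P_i)_{21}=\lambda_iB_iV_i^T$. Taking $\hat B_i=\lambda_i^{-1}\operatorname{Re}(\hat P_i)_{21}V_i$ and using $d_2\ge d/3$, we obtain
$$\mathrm E\|\hat P_i-P_i\|^2\ge\frac{\lambda_i^2m_i^2}{8N\lambda_i+41dm_i}\ge c\min\{\delta k_it_i,\ t_i^2/k_i\}.$$
Summing over $i$ and using (13) proves (b). $\blacksquare$

## VI. Comparison with the Original TSE Method

The estimate of [1] is
$$\hat P_i^{\rm TSE}=(I+G)^{-1/2}(\hat E_i)_+(I+G)^{-1/2},\qquad G=\sum_i(\hat E_i)_-.$$
The next result shows that its error is smaller than the bound in [1] by a factor of order $dn$. It also shows that no analysis of this estimator can give Theorem 1.

**Theorem 3.** *For every optimal fixed design and every detector,*
$$\mathrm E\|\hat P^{\rm TSE}-P\|^2\le(n+1)(d^4+d^3-d^2)/N.$$
*For every optimal fixed design, there is a detector with*
$$\liminf_{N\to\infty}N\,\mathrm E\|\hat P^{\rm TSE}-P\|^2\ge cnd^4.$$

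*Proof.* Put $Z=\hat E-P$. By Lemma 2, the Cauchy–Schwarz inequality and (9),
$$\|\hat P^{\rm TSE}-P\|\le\|\hat E_+-P\|+\sqrt n\,\|\hat E_-\|\le\sqrt{n+1}\,\|Z\|.$$
The upper bound follows from (10).

For the lower bound, take a projector $\Pi$ of rank $k=\lceil d/2\rceil$. Let $P_1=\Pi$ and $P_i=(I-\Pi)/(n-1)$ for $i\ge2$. Below, $O(\cdot)$ refers to fixed $d$ and $n$.

We have $(I+G)^{-1/2}=I+O(\|Z\|)$ and $(\hat E_i)_+=P_i+O(\|Z\|)$. For $i\ge2$, the identity $\Pi P_i=0$ therefore gives
$$\operatorname{Tr}(\Pi\hat P_i^{\rm TSE})=\operatorname{Tr}(\Pi(\hat E_i)_+)+O(\|Z\|^2).$$
The matrix $\Pi(\hat E_i)_+\Pi$ dominates both $0$ and $\Pi Z_i\Pi$. By completeness,
$$\sqrt k\,\|\hat P_1^{\rm TSE}-P_1\|\ge\sum_{i\ge2}\operatorname{Tr}(\Pi\hat P_i^{\rm TSE})\ge\sum_{i\ge2}\operatorname{Tr}(\Pi Z_i\Pi)_+-O(\|Z\|^2).$$

By the central limit theorem, each $\sqrt N\,\Pi Z_i\Pi$ with $i\ge2$ converges in law to the same centered Gaussian matrix $W$. With $p=(1-q_\Pi)/(n-1)$, its second moment is
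$$\Sigma:=\mathrm EW^2=\mu\big(p(1-p)(\Pi\nu\Pi)^2\big).$$
Since $\mathrm E\|Z\|^2=O(1/N)$ and $W$ is symmetric in law, Fatou's lemma gives
$$\liminf_{N\to\infty}\sqrt N\,\mathrm E\|\hat P_1^{\rm TSE}-P_1\|\ge\frac{n-1}{2\sqrt k}\,\mathrm E\|W\|_1.\tag{14}$$

Wick's formula gives $\mathrm E\operatorname{Tr}W^4\le3\operatorname{Tr}\Sigma^2\le3\|\Sigma\|_{\rm op}\operatorname{Tr}\Sigma$. By Hölder's inequality,
$$\mathrm E\|W\|_1\ge\frac{\operatorname{Tr}\Sigma}{\sqrt{3\|\Sigma\|_{\rm op}}}.$$
From $(\Pi\nu\Pi)^2\le\Pi\nu^2\Pi$ and $\mu(\nu^2)\le2d^3I$, we get $\|\Sigma\|_{\rm op}\le2d^3/(n-1)$. Writing $a=q_\Pi$, we have $1-p\ge a$, and hence
$$\operatorname{Tr}\Sigma\ge\frac{d^2}{n-1}\,\mu\Big(a(1-a)\big((d+1)a-1\big)^2\Big).$$

Now average over a Haar random $\Pi$. For each probe, $a$ has the $\mathrm{Beta}(k,d-k)$ law, so $\mathrm E[a(1-a)]\ge1/8$. After reweighting by $a(1-a)$, the mean of $a$ is $(k+1)/(d+2)\ge1/2$. Jensen's inequality thus shows that some $\Pi$ has $\operatorname{Tr}\Sigma\ge d^4/(128(n-1))$. For this $\Pi$, the right-hand side of (14) is at least $c\sqrt n\,d^2$. Squaring finishes the proof. $\blacksquare$

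## VII. Conclusion

Spectral truncation followed by one pass of the carry recursion gives a physical detector estimate at the computational cost of TSE. Its error adapts to the rank and trace of every element, and it is minimax optimal up to universal constants among memoryless protocols. The rank-dependent bound requires 2-design probes; for other probes, including coherent states, we obtain Theorem 1(c). The lower bounds do not cover quantum memory or probes entangled across uses.

## Appendix: Proof of Lemma 1

Let $S=\sum_k\varepsilon_kx_kx_k^\dagger$. By Jensen's inequality, $\mathrm E\|S\|_{\rm op}^2$ is nondecreasing in $m$. We may therefore assume $\gamma:=\sqrt{m/d}\ge1$.

Write $\|\cdot\|_2$ for the $L^2(\mu)$ norm, and put $\tilde q_A=q_A-\operatorname{Tr}A/d$. By (2), $\|\tilde q_A\|_2\le\|A\|/d$. Also, $\|q_X\|_2\le\sqrt2/d$ for every density matrix $X$. For $h\ge0$ and $A\ge0$, it follows that
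$$\mu(hq_A)\le\big(\sqrt d\,\mu(h)+\|h\|_2\big)\,\|A\|/d.\tag{15}$$
We divide the terms of $S$ into three groups.

### A. Heavy terms

Call $k$ *heavy* if $L(x_k)>\sqrt d$. Put $h=L\mathbf 1\{L>\sqrt d\}$ and $V=\mu(h\,\psi\psi^\dagger)$. Then $\mu(h)\le2/\sqrt d$ and $\|h\|_2\le\sqrt2$. Since $\|V\|^2=\mu(hq_V)$, (15) gives $\|V\|\le4/d$.

Let $\Gamma^2=\sum_{k\ne l}|x_k^\dagger x_l|^2$, summed over heavy indices. Then $\mathrm E\Gamma^2\le m^2\|V\|^2\le16\gamma^4$.

Let $S_1$ be the heavy part of $S$. Its square is the sum of $\sum_{k\ \rm heavy}x_kx_k^\dagger$ and cross terms. The first summand has operator norm at most $1+\Gamma$, as its Gram matrix shows. Averaged over the signs, the squared Frobenius norm of the cross terms is at most $2\Gamma^2$. Hence
$$\mathrm E\|S_1\|_{\rm op}^2\le1+(1+\sqrt2)\,\mathrm E\Gamma\le11\gamma^2.\tag{16}$$

### B. Regular terms

With $\eta=4\gamma/\sqrt d$, define
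$$\Phi(B)=\min_{u>\lambda_{\max}(B)}\big\{u+\eta^2\operatorname{Tr}(uI-B)^{-1}\big\}.$$
Then $\Phi(B)\ge\lambda_{\max}(B)$ and $\Phi(0)=8\gamma$. At the minimizer, $R=(uI-B)^{-1}$ satisfies $\|R\|=1/\eta$. Thus $X=\eta^2R^2$ is a density matrix, and
$$\frac{\operatorname{Tr}R}{d}\le\frac1{4\gamma},\qquad\|\tilde q_R\|_2\le\frac1{4\sqrt m}.\tag{17}$$

Start with $B_0=0$. At step $k$, form $R$ from $B_{k-1}$. Call a non-heavy $k$ *regular* if $q_R(x_k)\le1/2$, and *exceptional* otherwise. Set $B_k=B_{k-1}+\varepsilon_kx_kx_k^\dagger$ for regular $k$, and $B_k=B_{k-1}$ for all other $k$.

For regular $k$, the same $u$ remains admissible. By the Sherman–Morrison formula, $\Phi$ increases by at most $\varepsilon_kq_X/(1-\varepsilon_kq_R)$, evaluated at $x_k$. The average over $\varepsilon_k$ is $q_Xq_R/(1-q_R^2)\le\frac43q_Xq_R$. By (17), the conditional mean increase of $\Phi$ is at most
$$\frac43\Big(\frac{\mu(Lq_X)}{4\gamma}+\sqrt d\,\|q_X\|_2\|\tilde q_R\|_2\Big)\le\frac{2+\sqrt2}{3\gamma d}\le\frac2{\gamma d}.$$
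Summing over $m=\gamma^2d$ steps gives $\mathrm E\lambda_{\max}(B_m)\le10\gamma$.

Moreover, $\lambda_{\max}(B_m)\ge\operatorname{Tr}B_m/d$, and $\operatorname{Tr}B_k$ is a martingale with increments bounded by one. Thus $\mathrm E|\operatorname{Tr}B_m|/d\le\sqrt m/d\le\gamma$, and
$$\mathrm E\max\{\lambda_{\max}(B_m),0\}\le11\gamma.\tag{18}$$

### C. Exceptional terms

Let $\xi_k$ be the indicator that $k$ is exceptional. Given the past, the exceptional part of the law of $x_k$ has density
$$h=L\,\mathbf 1\{L\le\sqrt d,\ q_R>1/2\}.$$
Chebyshev's inequality and (17) give $\mu(\mathbf 1\{q_R>1/2\})\le1/m$. Hence
$$h\le\sqrt d,\qquad\mu(h)\le\sqrt d/m,\qquad\|h\|_2\le1/\gamma.\tag{19}$$

Let $A_k$ be the $d\times m$ matrix with columns $\xi_1x_1,\dots,\xi_kx_k,0,\dots,0$. Put
$$H_k=A_kA_k^\dagger,\qquad w_k=\xi_kA_{k-1}^\dagger x_k,\qquad W_k=\sum_{l\le k}w_lw_l^\dagger.$$
The strictly upper triangular part of $A_k^\dagger A_k$ has columns $w_1,\dots,w_k,0,\dots,0$. Therefore
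$$\|H_k\|_{\rm op}\le1+2\|W_k\|^{1/2}.$$
With $H=H_{k-1}$ and $J=A_{k-1}W_{k-1}A_{k-1}^\dagger$, we also have
$$\|W_k\|^2-\|W_{k-1}\|^2=\xi_k\big(q_H(x_k)^2+2q_J(x_k)\big).$$

Fix $b\ge1$. Let $\tau$ be the first $k$ at which $\operatorname{Tr}H_k>b\sqrt d$ or $\|W_k\|>b^2\gamma^2$. For $k\le\tau$,
$$\|H\|_{\rm op}\le3b\gamma,\qquad\|H\|^2\le3b^2\gamma\sqrt d,\qquad\|J\|\le3b^3\gamma^3.$$
Using (15) and (19), we obtain
$$\mu(hq_H^2)\le2\mu(h)\frac{(\operatorname{Tr}H)^2}{d^2}+\frac{2\sqrt d\,\|H\|^2}{d^2}\le\frac{2b^2}{m}+\frac{6b^2\gamma}{d},\qquad\mu(hq_J)\le\frac{6b^3\gamma^2}{d}.$$
Summing over at most $m$ steps gives $\mathrm E\|W_{\min\{\tau,m\}}\|^2\le20b^3\gamma^4$. Also, $\mathrm E\operatorname{Tr}H_m\le\sqrt d$ by (19). Markov's inequality now gives $\Pr(\tau\le m)\le21/b$, so
$$\Pr(\|H_m\|_{\rm op}>3b\gamma)\le21/b.\tag{20}$$

### D. Combining the three groups

We have $S\le S_1+B_m+H_m$. By (16), (18) and (20),
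$$\Pr(\lambda_{\max}(S)>5b\gamma)\le43/b.$$
Since $S$ and $-S$ have the same law, $\Pr(\|S\|_{\rm op}>s)\le430\gamma/s$ for all $s>0$.

For a sum of independent symmetric terms of norm at most one, the Hoffmann-Jørgensen inequality [20, Proposition 6.7] states that
$$\Pr(\|S\|_{\rm op}>2s+1)\le4\Pr(\|S\|_{\rm op}>s)^2.$$
Two applications give $\Pr(\|S\|_{\rm op}>4s+3)\le64(430\gamma/s)^4$. Integrating this tail yields $\mathrm E\|S\|_{\rm op}^2\le C\gamma^2$. $\square$

## References

[1] Y. Wang, S. Yokoyama, D. Dong, I. R. Petersen, E. H. Huntington, and H. Yonezawa, "Two-stage estimation for quantum detector tomography: Error analysis, numerical and experimental results," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1905.05323.

[2] J. Fiurášek, "Maximum-likelihood estimation of quantum measurement," *Phys. Rev. A*, vol. 64, 024102, 2001.

[3] J. S. Lundeen *et al.*, "Tomography of quantum detectors," *Nat. Phys.*, vol. 5, 2009.

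[4] S. Xiao, Y. Wang, D. Dong, and J. Zhang, "Optimal and two-step adaptive quantum detector tomography," *Automatica*, 2022; arXiv:2106.09255.

[5] J. Barberà-Rodríguez, L. Zambrano, A. Acín, and D. Farina, "Boosting projective methods for quantum process and detector tomography," arXiv:2406.11646.

[6] L. Zambrano, S. Ramos-Calderer, and R. Kueng, "Fast quantum measurement tomography with optimal error bounds," arXiv:2507.04500.

[7] I. Gianani *et al.*, "Compressively certifying quantum measurements," arXiv:2007.14713.

[8] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, "Fast state tomography with optimal error bounds," *J. Phys. A*, vol. 53, 204001, 2020.

[9] T. Surawy-Stepney, J. Kahn, R. Kueng, and M. Guţă, "Projected least-squares quantum process tomography," *Quantum*, vol. 6, 844, 2022.

[10] K. Chen and A. Oufkir, "Near-optimal incoherent tomography of low-rank quantum channels," arXiv:2609.23752.

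[11] A. A. Mele and L. Bittel, "Optimal learning of quantum channels in diamond distance," arXiv:2512.10214.

[12] J. A. Smolin, J. M. Gambetta, and G. Smith, "Efficient method for computing the maximum-likelihood quantum state from measurements with additive Gaussian noise," *Phys. Rev. Lett.*, vol. 108, 070502, 2012.

[13] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[16] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," in *Proc. STOC*, 2015.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

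[18] R. D. Gill and S. Massar, "State estimation for large ensembles," *Phys. Rev. A*, vol. 61, 042312, 2000.

[19] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
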